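# The Price of Batching in Online Budgeted Repeated Matching on Parallel Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online budgeted repeated matching is studied on $n$ parallel (identical) servers of unit capacity. In each time step at most $L$ jobs arrive, each of weight at most $\alpha$, and a server can take only one of them. With $k=\lfloor1/\alpha\rfloor$ and $\beta=\min\{L,n\}/n$, every randomized algorithm is shown to have competitive ratio at least $1+\beta/k+(1-\beta)\ln((k+1)\alpha)$. For unrestricted weights this equals $1+\ln2+(1-\ln2)\beta$, and we match it in two ranges. For $L\ge n$, the optimal ratio is exactly $2$ with randomization and, if $n\ge2$, exactly $n/\lfloor n/2\rfloor$ without it. For $L\le n/50$, a deterministic algorithm comes within $6/n$ of the bound. The exact ratio between these ranges remains open.

## I. Introduction

Jalal, Vaze and Bhaskar [1] introduced the online budgeted repeated matching (OBRM) problem. A batch of weighted jobs arrives in each time step and must be matched irrevocably to servers. Each server has a capacity that limits the total weight it ever receives, and the goal is to maximize the weight assigned. They give a randomized $6$-competitive algorithm for arbitrary weights.

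They also consider *parallel* servers, which have equal capacities and see equal weights. If each job uses at most a fraction $\alpha<1/2$ of a server, they show that load balancing is $1/(1-2\alpha)$-competitive. For larger jobs this bound says nothing, and only their guarantees for general servers remain.

We ask how far these results can be improved on parallel servers. The answer depends on the maximum batch size $L$, which connects the following two problems.

**Multiple knapsack.** If $L=1$, the matching constraint is vacuous and OBRM is the proportional online multiple knapsack problem. Here having many servers helps. The optimal randomized ratio is $2$ for one server [3], [4], and tends to $1+\ln2\approx1.693$ as $n$ grows [5], [6].

**Allocation with multiple slots.** If a web page has $L$ advertising slots, an advertiser may win at most one of them. Jobs that arrive together must therefore be spread out, even if they would fit on one server.

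We show that batching removes the advantage of having many servers at a rate at least linear in $L/n$. At $L=n$ the advantage is gone, and larger batches cost randomized algorithms nothing more.

### A. Contributions

All results concern parallel servers, and randomized algorithms face an oblivious adversary.

- For all $n$, $L$ and $\alpha$, we prove the randomized lower bound $1+\beta/k+(1-\beta)\ln((k+1)\alpha)$, where $k=\lfloor1/\alpha\rfloor$ and $\beta=\min\{L,n\}/n$. The hard inputs have at most one step with more than one job.
- For unrestricted weights and $L\ge n$, which covers the unlimited batches of [1], we determine both optimal ratios. The randomized ratio is $2$, attained with one random bit. The deterministic ratio is $n/\lfloor n/2\rfloor$ for $n\ge2$.
- For unrestricted weights and $L\le n/50$, we give a deterministic algorithm with ratio at most $1+\ln2+(1-\ln2)L/n+6/n$. Thus the coefficient $1-\ln 2$ in the lower bound is exact in this range as $L$ grows. For all $L\le n$, the optimal randomized ratio is $1+\ln2+\Theta(L/n)$.
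- For small jobs and $L\ge n$, the lower bound shows that neither randomization nor a large number of servers improves on load balancing by more than $O(\alpha^2)$.

### B. Related Work and Comparison

A later version [2] of [1] shows that the greedy algorithm is tight at $\alpha=1/2$, gives further lower bounds, and gives a tight analysis of load balancing. For general servers and $L=1$, Ma, Simchi-Levi and Zhao [7] obtain ratio $4$, and show that no algorithm guarantees more than $0.461$ of the optimum. We do not improve the bounds for general servers. For parallel servers with unrestricted weights and batches, we know of no earlier guarantee better than the $6$ of [1].

The closest work concerns $L=1$. Cygan, Jeż and Sgall [5] prove the randomized lower bound $1+\ln2$ and show that First Fit is $2$-competitive for $n\ge2$. Bienkowski, Pacut and Piecuch [6] attain $1+\ln2+O(1/n)$, and show that a term of order $1/n$ is necessary for *deterministic* algorithms. Already at $L=1$, our bound $1+\ln2+(1-\ln2)/n$ improves that of [5] for every $n\ge2$. It shows that the $1/n$ term is necessary for randomized algorithms too.

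Our construction joins two known devices. One is a decreasing sequence that stops at a random time and is followed by a complementary job, used for one knapsack by Han, Kawase and Makino [4]. The other is the increasing sequence of [5]. The matching constraint lets us release $L$ complementary jobs that cannot be packed with each other.

Our algorithm for small batches takes two ideas from [6]: a rising threshold for heavy jobs, and lightly loaded servers held back for them. Unlike the threshold in [6], ours also rises when lighter jobs are accepted, and it limits the number of medium jobs accepted from a batch.

## II. Problem Definition

There are $n$ servers of capacity $1$. In step $t$, a set $J(t)$ of at most $L$ jobs arrives, and job $j$ has weight $w_j\in(0,\alpha]$. Before seeing the next step, the algorithm assigns or rejects each job irrevocably. A server may receive at most one job per step. Its *load*, the total weight assigned to it, may not exceed $1$. The parameters $n$, $L$ and $\alpha\le1$ are known, and $L=\infty$ is allowed.

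Let $\mathrm{ALG}$ be the weight assigned by the algorithm and $\mathrm{OPT}$ the offline optimum under the same constraints. An algorithm is *$c$-competitive* if $c\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every fixed input. Let $R(n,L,\alpha)$ be the infimum of such $c$ over randomized algorithms.

A server is *used* if it has received a job in the current step. It is *available* for a job if it is not used and has room for the job. A job placed on an empty server *opens* it. We write $x^+=\max\{x,0\}$ and $R_0=1+\ln2$.

## III. Lower Bounds

**Example III.1.** A batch can block many servers with almost no weight. Let $L\ge n\ge2$, $\alpha=1$ and $m=\lfloor n/2\rfloor$. Present a deterministic algorithm with one batch of $n$ jobs of weight $\epsilon$. If it accepts at most $m$ of them, stop; its ratio is at least $n/m$. Otherwise present $n$ jobs of weight $1$. Then $\mathrm{OPT}=n$, while $\mathrm{ALG}\le n-m-1+n\epsilon\le m+n\epsilon$. Letting $\epsilon\to0$, no deterministic algorithm has ratio below $n/\lfloor n/2\rfloor$.

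The next construction works for all batch sizes and weight bounds, and against randomized algorithms.

**Theorem III.1.** *Let $k=\lfloor1/\alpha\rfloor$ and $\beta=\min\{L,n\}/n$. Then*
$$R(n,L,\alpha)\ \ge\ 1+\frac{\beta}{k}+(1-\beta)\ln\big((k+1)\alpha\big).$$

*Proof.* We may assume $L\le n$. Put $a=1/(k+1)$, so that $a<\alpha\le1/k$. Fix positive integers $m,q$ and a number $\delta>0$ with $a+\delta<\alpha$ and $k\delta<a$. Let $a+\delta=z_0<z_1<\dots<z_q=\alpha$ be equally spaced. Draw $r^*$ uniformly from $\{1,\dots,m\}$, and present three stages.

1. In each round $r=1,\dots,r^*$, present $kn$ jobs of weight $a+\delta/r$, one per step.
2. In a single step, present $L$ jobs of weight $a-k\delta/r^*$.
3. In each level $i=1,\dots,q$, present $kn$ jobs of weight $z_i$, one per step.

Let $\sigma_0$ be the prefix ending with stage 2, and $\sigma_i$ the prefix ending with level $i$.

*The optimum.* Offline, $L$ servers can be filled exactly, each with one stage 2 job and $k$ jobs of round $r^*$. Each other server can take $k$ jobs of the last level, or of round $r^*$ if $i=0$. Hence $\mathrm{OPT}(\sigma_i)\ge O_i$, where
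$$O_0=L+(n-L)ka,\qquad O_i=L+(n-L)kz_i\quad(i\ge1).$$

*The number of accepted jobs.* Every job outside stage 2 weighs at least $a+\delta/r^*$, with equality only in round $r^*$. By the matching constraint, a server holds at most one stage 2 job. So a server with more than $k$ jobs holds exactly one stage 2 job and exactly $k$ jobs of round $r^*$.

Fix the algorithm's random bits and run it on all $m$ rounds of stage 1. Let $N_r$ be the number of servers that receive $k$ jobs in round $r$. A server holds at most $k$ stage 1 jobs, so $\sum_rN_r\le n$. The actual run agrees with this one through round $r^*$. Thus at most $N_{r^*}$ servers end with $k+1$ jobs, and $\mathbb E[N_{r^*}]\le n/m$.

Let $x_0$ be the expected number of jobs accepted in stages 1 and 2, and $x_i$ the expected number accepted in level $i$. We have shown that
$$\sum_{i=0}^qx_i\le kn+\frac nm. \tag{1}$$

*The ratio.* Put $A_i=\sum_{l\le i}z_lx_l$. The expected weight accepted on $\sigma_i$ is at most $A_i$, so a $c$-competitive algorithm has $cA_i\ge O_i$ for all $i$. Summation by parts gives
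$$c\sum_{i=0}^qx_i=\frac{cA_q}{z_q}+\sum_{i=0}^{q-1}\Big(\frac1{z_i}-\frac1{z_{i+1}}\Big)cA_i\ \ge\ \frac{O_0}{z_0}+\sum_{i=1}^q\frac{O_i-O_{i-1}}{z_i}.$$
As $\delta\to0$ and $q\to\infty$, the right side tends to $kn+L+k(n-L)\ln(\alpha/a)$. Apply (1), let $m\to\infty$, and divide by $kn$. ∎

## IV. Algorithms

### A. Optimal Algorithms for Unrestricted Batches

Both algorithms of this subsection use the following routine.

> **Algorithm 1: BatchFit$(N,m)$**
>
> Start with $N$ empty servers. In each step, keep the $m$ heaviest jobs (all jobs, if there are fewer) and process them in nonincreasing order of weight.
>
> 1. If a nonempty server is available, place the job there.
> 2. Otherwise, if there is an empty server, open it.
> 3. Otherwise, halt.

**Lemma IV.1.** *If $N\ge2m$ and BatchFit$(N,m)$ halts in line 3, its total load is at least $m$.*

*Proof.* At that moment all servers are nonempty. Let $b$ be a server of minimum load $y$. We may assume $y<1/2$. Let $j$ be the last job of weight at most $1-y$ that reached line 2, possibly the halting job. The first job of $b$ is a candidate, so $j$ exists and does not precede it.

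We claim that $w_j\le y$. This is clear if $j$ opened $b$. Otherwise $b$ was nonempty and had room for $j$, so it was already used in that step. The job it had received weighs at least $w_j$, which proves the claim.

Hence, when $j$ was processed, every nonempty unused server had load above $1-w_j\ge1-y$. Every server opened after $j$ also has load above $1-y$, by the choice of $j$. The remaining servers received jobs in the step of $j$, so there are at most $m$ of them. The total load is therefore at least $my+(N-m)(1-y)\ge m$. ∎

**Theorem IV.2.** *Let $L\ge n$.*

1. *For every $\alpha>1/2$, $R(n,L,\alpha)=2$, and one random bit suffices.*
2. *For $\alpha=1$ and $n\ge2$, the optimal deterministic ratio is $n/\lfloor n/2\rfloor$.*

*Proof.* The lower bounds are Theorem III.1 and Example III.1. Let $W$ be the total weight of the $n$ heaviest jobs of each step. Then $\mathrm{OPT}\le\min\{W,n\}$. For $m\le n$, the $m$ heaviest jobs of each step weigh at least $mW/n$ in total. By Lemma IV.1, BatchFit$(N,m)$ with $N\ge2m$ obtains at least
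$$\min\{mW/n,\ m\}\ \ge\ (m/n)\,\mathrm{OPT}.$$
Taking $N=n$ and $m=\lfloor n/2\rfloor$ proves the second claim.

For the first, simulate BatchFit$(2n,n)$, which obtains at least $\mathrm{OPT}$. One fair coin, tossed at the start, decides whether the real servers copy the first $n$ or the last $n$ simulated servers. Both outcomes are feasible, and their average weight is at least $\mathrm{OPT}/2$. ∎

### B. Deterministic Algorithm for Small Batches

Assume $1\le L\le n/50$, and put
$$n'=n-L,\qquad \rho=\frac{n-3}{R_0n'+2L},\qquad K=\lceil n/18\rceil .$$
Since $n\ge50$ and $L/n'\le1/49$,
$$\tfrac12<\rho<\tfrac35,\qquad 0.576(n-3)\le\rho n'\le0.6n. \tag{2}$$

**Definition IV.1.** A job is *heavy* if its weight exceeds $1/2$, *medium* if its weight lies in $(2/5,1/2]$, and *small* otherwise. A server is *heavy* if it holds a heavy job. Any other nonempty server is *medium* or *small*, according to its first job.

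**Definition IV.2.** The first $K$ servers whose load exceeds $1/5$ while they are small become *reserved*. They stay reserved if they later become heavy. A small server is *capped* if it is reserved, or if fewer than $K$ servers have been reserved so far.

Let $A$ be the weight accepted so far. Let $m_t$ be the number of medium jobs in $J(t)$, and $V_t$ the weight of those accepted so far. For $\theta\in[1/2,1]$ define
$$D(\theta)=\sum_{\substack{j\text{ heavy,}\\ \text{accepted}}}\min\{w_j,\theta\}\ +\ \frac25\sum_{\substack{j\text{ small,}\\ \text{accepted}}}w_j\ +\ \sum_t\big(V_t-\rho m_t(1-\theta)\big)^+ .$$
The *threshold* $\tau$ is the largest $\theta\in[1/2,1]$ with $D(\theta)\ge\rho n\theta$, or $1/2$ if there is none. Neither $D(\theta)$ nor $\tau$ decreases over time.

> **Algorithm 2: ThresholdFit**
>
> In each step $t$, process the jobs in nonincreasing order of weight, recomputing $\tau$ before each job $j$. Stop as soon as $A\ge\rho n$.
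>
> - **Heavy job.** Reject it if $w_j\le\tau$. Otherwise place it on any available medium or small server.
> - **Medium job.** Reject it if $V_t\ge\rho m_t(1-\tau)$. Otherwise place it on an available heavy server or, failing that, on an available medium server.
> - **Small job.** Place it on the earliest opened available server that is heavy or small, skipping capped servers whose load would exceed $2/5$.
>
> If the job is not rejected and no such server exists, open an empty server.

Once all medium jobs of step $t$ have been processed,
$$V_t\ge\rho m_t(1-\tau). \tag{3}$$
If one of them was rejected, this follows from the rejection rule. Otherwise $V_t\ge2m_t/5\ge\rho m_t/2$.

**Theorem IV.3.** *If $L\le n/50$, ThresholdFit is $(1/\rho)$-competitive for unrestricted weights, and*
$$\frac1\rho=\frac n{n-3}\Big(1+\ln2+(1-\ln2)\frac Ln\Big)\le1+\ln2+(1-\ln2)\frac Ln+\frac6n .$$

*Proof.* By Lemma IV.4 below, an empty server exists whenever one is needed. If the algorithm stops with $A\ge\rho n$, we are done, since $\mathrm{OPT}\le n$. Otherwise it processes the whole input. Let $\tau$ be the final threshold.

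If $\tau=1/2$, all heavy and small jobs were accepted. By (3), so was at least a fraction $\rho$ of the medium weight. Hence $A\ge\rho\,\mathrm{OPT}$.

Suppose $\tau>1/2$, so that $D(\tau)\ge\rho n\tau$. With sums over the whole input, put
$$P=\sum_{j\text{ heavy}}(w_j-\tau)^++\sum_{j\text{ small}}w_j+(1-\tau)\sum_tm_t .$$
In any feasible allocation, a server's load is at most $\tau$ plus the contribution of its jobs to $P$. If it holds a medium job, this is because $\tau+(1-\tau)=1$. Otherwise it is because the server holds at most one heavy job. Thus $\mathrm{OPT}\le n\tau+P$.

All small jobs, and all heavy jobs of weight above $\tau$, were accepted. Together with (3) and $\rho<3/5$, this gives $A-D(\tau)\ge\rho P$. Therefore $A\ge\rho(n\tau+P)\ge\rho\,\mathrm{OPT}$. ∎

**Lemma IV.4.** *As long as $A<\rho n$, some server is empty.*

The proof is in the Appendix.

**Remark IV.1.** For all $1\le L\le n$,
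$$R_0+(1-\ln2)L/n\ \le\ R(n,L,1)\ \le\ R_0+16L/n .$$
The upper bound follows from Theorem IV.3 if $L\le n/50$, and from the $2$-competitive algorithm otherwise.

### C. Load Balancing for Small Job Weights

The algorithm of [1] takes the $n$ heaviest jobs of a step in nonincreasing order. It gives each to the least loaded unused server, and halts when a job does not fit. We include the following estimate for completeness and do not claim it as new; see [2].

After each completed step, loads differ by at most $\alpha$, since less loaded servers receive heavier jobs. If the algorithm never halts, it is optimal. Suppose it halts on a job of weight $w$. Every unused server then has load above $1-w\ge1-\alpha$. Every used server began the step with load above $1-w-\alpha$ and has gained at least $w$. So all loads exceed $1-\alpha$.

Together with Theorem III.1, this gives, for $L\ge n$ and $\alpha<1$,
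$$1+\alpha\ \le\ 1+\frac1{\lfloor1/\alpha\rfloor}\ \le\ R(n,L,\alpha)\ \le\ \frac1{1-\alpha}.$$
Thus $R(n,L,\alpha)=1+\alpha+O(\alpha^2)$ as $\alpha\to0$, uniformly in $n$. The bounds also meet in the limit as $\alpha$ decreases to $1/(k+1)$, for every integer $k\ge1$.

## V. Conclusions

On parallel servers with unrestricted weights and batches, the randomized ratio $6$ of [1] can be improved to $2$ and no further. Batches of size $L\le n$ force a ratio of at least $1+\ln2+(1-\ln2)L/n$. We have matched this bound for $L=n$ and, up to $6/n$, for $L\le n/50$. We have not determined whether it is tight for $n/50<L<n$. Nor have we determined whether $1+1/\lfloor1/\alpha\rfloor$ is attainable for $L\ge n$ and $\alpha\le1/2$.

## Appendix: Proof of Lemma IV.4

Suppose that, just after some placement, all $n$ servers are nonempty and $A<\rho n$. Call this moment the *end*. We give each accepted job a credit. The admission rules bound the total credit from above, and the placement rules give a contradictory bound from below.

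### A. Counting Poorly Filled Servers

Call a server *loose* if it is not reserved, has load at most $2/3$, and holds a job of weight at most $1/3$.

**Claim 1.** *At every moment:*

- *(a) at most $L$ servers are loose;*
- *(b) at most $L$ unreserved small servers hold just one job, of weight above $1/3$;*
- *(c) the medium jobs that are alone on their servers all arrived in one step.*

*Proof.* (a) Let $b$ be the last opened loose server, and $j$ a job on $b$ with $w_j\le1/3$. Let $b'$ be another loose server. A medium job and a small job share a server only together with a heavy job, so $b'$ holds no medium job. Hence, when $j$ was processed, $b'$ was heavy or small and had room for $j$.

Suppose $b'$ was capped at that time. As $b'$ is unreserved, fewer than $K$ servers were then reserved, and $b'$ had load at most $1/5$. Also $w_j\le1/5$: otherwise $b$ would have load above $2/3$ if it was heavy, and would have become reserved if it was small or empty. So the cap did not exclude $b'$.

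Since $b'$ was opened before $b$, it was passed over only because it was used. Thus all loose servers received a job in the step of $j$.

(b) Consider the last such server to be opened. It did not become reserved, so $K$ servers were already reserved. The earlier such servers were therefore uncapped, and they had room for its job. They must all have been used in that step.

(c) Any two medium jobs fit together. So when the last such server was opened, all earlier ones were used in that step. ∎

### B. The Critical Weight

Call a server *pure* if, at the end, it holds a heavy job and nothing else. If at least $L$ pure servers have load below $2/3$, let $Q$ consist of the $L$ lightest pure servers. Let $u$ be the largest load in $Q$, and $t^*$ the moment just before the last job of $Q$ is processed. Otherwise, let $u=2/3$ and let $t^*$ be the end. Jobs processed before $t^*$ are *early*, and the others are *late*.

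**Claim 2.** *If $u<2/3$, then:*

- *(a) $\tau<u$ at $t^*$;*
- *(b) every medium or small server has load above $1-u$ at $t^*$;*
- *(c) a late job weighs more than $1-u$ if, at the end, it lies on a medium server or on a small server opened after $t^*$.*

*Proof.* The last job of $Q$ weighs at most $u$ and was accepted, which gives (a). Only heavy jobs precede it in its step, so no medium or small server was used. It nevertheless opened a server, which gives (b).

When a late medium or small job is processed, at most $L-1$ servers are used. If the job weighs at most $1-u$, some server of $Q$ is therefore available. A medium job then goes to a heavy server. A small job goes to a server opened no later than that server of $Q$. This gives (c). ∎

Put $d=2-1/u\in(0,1/2]$. We distinguish three cases.

1. $u\le3/5$, and fewer than $K$ servers are reserved at $t^*$.
2. $u\le3/5$, and $K$ servers are reserved at $t^*$.
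3. $u>3/5$, that is, $d>1/3$.

Define $v$ and $h$ by
$$\frac1v=\begin{cases}1+d&\text{in Case 1,}\\[2pt] \frac76+\frac{2d}3&\text{in Cases 2 and 3,}\end{cases}\qquad h=\frac1v+\ln\frac vu .$$
Since $d\le1/2$, we have $\frac{2-d}{2(1-d)}\le1+d\le\frac76+\frac{2d}3\le2-d$. Hence
$$u\le v\le2(1-u)<1. \tag{4}$$

View each formula for $h$ as a function of $d$. The first equals $R_0$ at $d=0$, and has derivative $1-\frac1{2-d}-\frac1{1+d}\le-\frac13$. The second equals $\frac76+\ln\frac{12}7<R_0+0.013$ at $d=0$, and has derivative $\frac23-\frac1{2-d}-\frac1{7/4+d}\le-\frac25$. Thus
$$R_0-h\ \ge\ \begin{cases}d/3&\text{in Case 1,}\\ 0.4d-0.013&\text{in Cases 2 and 3.}\end{cases} \tag{5}$$

### C. The Total Credit

Call a medium job *single* if it is alone on its server at the end. For an accepted job $j$ and $\theta\in[u,v]$, set
$$g_j(\theta)=\begin{cases}
w_j& j\text{ heavy and }w_j\le\theta,\\
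w_j& j\text{ single},\\
w_j\frac{\theta-u}{1-u}& j\text{ medium, early and not single},\\
\frac25w_j& j\text{ small and early},\\
0&\text{otherwise.}\end{cases}$$
The *credit* of $j$ is
$$c_j=\frac{w_j}v+\int_u^v\frac{g_j(\theta)}{\theta^2}\,d\theta .$$

**Claim 3.** $\sum_jc_j<\rho\big(n'h+(2-d)L\big)+\frac32$.

*Proof.* If $u=2/3$, then $v=u$ and $h=3/2$, and the claim follows from $A<\rho n$.

Otherwise fix $\theta\in[u,v]$. The jobs processed while $\tau<\theta$ form a prefix of the run. Before the last of them, $D(\theta)<\rho n\theta$. One job raises $D(\theta)$ by at most $1$, so its value $D^*$ after the prefix is below $\rho n\theta+1$.

The prefix contains all accepted heavy jobs of weight at most $\theta$. By Claim 2(a), it also contains all early jobs. So the values $g_j(\theta)$ of heavy and small jobs are covered by their terms in $D^*$.

If step $t$ has an early medium job, all its medium jobs are early, because $t^*$ immediately precedes a heavy job. By (3) and Claim 2(a), $V_t\ge\rho m_t(1-u)$. The term of this step in $D^*$ is therefore at least
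$$V_t-\rho m_t(1-\theta)\ \ge\ V_t\,\frac{\theta-u}{1-u}.$$
This covers its medium jobs, unless the step contains a single job.

By Claim 1(c), at most one step $t$ contains single jobs. The values $g_j(\theta)$ of its medium jobs sum to at most $V_t$. If all its accepted medium jobs lie in the prefix, then $V_t$ exceeds its term in $D^*$ by at most $\rho L(1-\theta)$. Otherwise the last of them was accepted while $\tau\ge\theta$, so $V_t\le\rho L(1-\theta)+\frac12$. In either case,
$$\sum_jg_j(\theta)\le D^*+\rho L(1-\theta)+\tfrac12\le\rho(n'\theta+L)+\tfrac32 .$$
Integrate against $d\theta/\theta^2$, add $A/v<\rho(n'+L)/v$, and use $1/u-1/v\le1$. ∎

### D. The Credit on Each Server

The *deficit* of a server is $1$ minus the total credit of its jobs. Since $n=\rho(R_0n'+2L)+3$, Claim 3 shows that the deficits sum to more than
$$\rho n'(R_0-h)+\rho Ld+\tfrac32. \tag{6}$$
Server types below refer to the end, unless another moment is named.

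**Heavy servers.** A heavy job of weight $w\ge u$ has credit at least $1$. One of weight $w<u$ has credit $w/u\ge1-d/2$. In the latter case, if the server has load at least $2/3$, its credit is at least
$$\frac wu+\frac{2/3-w}{v}\ \ge\ \frac1{2u}+\frac1{6v}\ \ge\ 1-\frac d2+\frac{1+d}6\ \ge\ 1 .$$
In particular, a reserved heavy server has load above $7/10$ and so has no positive deficit. A heavy server with positive deficit is either loose, or pure with load below $u$. There are at most $L$ of each kind, so their deficits total at most $Ld$.

**Medium servers.** A single job weighs more than $1-u$. This follows from Claim 2(b) and (c) if $u<2/3$, and from $2/5>1/3$ otherwise. Its credit is $w_j/u>1-d$. By Claim 1(c), the servers of single jobs have total deficit at most $Ld$.

Every other medium server holds two jobs. Each has credit at least $1/2$, for the following reasons.

- If $u>3/5$, then $c_j\ge w_j/v>\frac25\cdot\frac43$.
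- If $u\le3/5$ and $j$ is late, then $w_j>1-u\ge v/2$ by Claim 2(c) and (4).
- If $u\le3/5$ and $j$ is early, integration gives
$$c_j=w_j\frac{h-1}{1-u}\ \ge\ w_j\frac{\ln(1/u)}{1-u}\ \ge\ \ln\frac53>\frac12 .$$
Here we used $\ln v+1/v\ge1$, and that $\ln(1/u)/(1-u)$ decreases in $u$.

**Small and reserved servers.** Let $X$ be the total deficit of the servers that are small or reserved. All other servers together have deficit at most $2Ld$. By (6), $\rho>1/2$ and $L\le n/50$,
$$X>\rho n'(R_0-h)-0.03\,nd+\tfrac32 .$$
Using (2) and (5), we obtain $X>0$ in Case 1, and
$$X>(0.2d-0.0078)\,n+1\qquad\text{in Cases 2 and 3.} \tag{7}$$
In Cases 2 and 3, an early small job has credit
$$c_j=\Big(\frac3{5v}+\frac2{5u}\Big)w_j=\frac32w_j. \tag{8}$$

*Case 1.* Up to $t^*$ all small servers are capped, so their loads are at most $2/5\le1-u$. By Claim 2(b), there is no small server at $t^*$. By Claim 2(c), there is none at the end. All reserved servers are thus heavy, so $X\le0$, a contradiction.

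*Case 2.* By Claim 2(b), all $K$ reserved servers are heavy at $t^*$. Each holds early small jobs of total weight above $1/5$. By (8), its deficit is at most $d/2-0.3<0$.

By Claim 2(c), every small server was opened before $t^*$. At $t^*$ it had load above $2/5$, and hence at least two jobs. By (8), its deficit is at most $0.4$, and is positive only if it was loose at $t^*$. By Claim 1(a),
$$X\le0.4L-K(0.3-d/2)\le(0.03d-0.0086)\,n,$$
contradicting (7).

*Case 3 with $u<2/3$.* A small server opened before $t^*$ had load above $1-u>1/3$ at $t^*$. By (8), its deficit is at most $1/2$. The deficit is positive only if, at $t^*$, the server was reserved or of a kind counted in Claim 1(a) or (b).

On a small server opened after $t^*$, every job weighs more than $1-u\ge v/2$, and so has credit at least $1/2$. Its deficit is again at most $1/2$. The deficit is positive only if, at the end, the server is reserved or of the kind counted in Claim 1(b). Hence
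$$X\le(K+3L)/2\le0.058\,n+\tfrac12 .$$
But (7) and $d>1/3$ give $X>0.058\,n+1$.

*Case 3 with $u=2/3$.* Now every job has credit $\frac32w_j$. A reserved server has deficit at most $0.7$, a loose server at most $1$, and a server counted in Claim 1(b) at most $1/2$. No other small server has positive deficit. Hence
$$X\le0.7K+1.5L\le0.07\,n+0.7 .$$
But (7) and $d=1/2$ give $X>0.09\,n+1$.

Every case is contradictory, which proves the lemma. ∎
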